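\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Simplex Is the Hardest Model of Its Dimension\\ under Hockey-stick Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study density estimation under the hockey-stick divergence $E_\gamma$ in an arbitrary model whose linear span has dimension $k$, such as the mixtures of $k$ known densities. Nothing is assumed about supports or density ratios. For $1<\gamma<k$, we construct an estimator whose risk decays with exponent at least the binary relative entropy between $1/k$ and $\gamma/k$. This is the exact exponent for an alphabet of size $k$, and every model that is not a family of histograms on $k$ cells has a strictly larger one. For each closed convex model we determine the exact exponent in terms of a local Shtarkov sum. We also prove matching non-asymptotic bounds for a class of $f$-divergences whose generators may be flat, non-smooth or of arbitrary growth. For all of them, and at every sample size, a model of dimension $k$ is up to constants no harder than an alphabet of size $O(k)$.
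\end{abstract}

\section{Introduction}

An estimate $q$ of a distribution $p$ has hockey-stick divergence $E_\gamma(p\|q)\le\delta$ exactly when $p(A)\le\gamma q(A)+\delta$ for every event $A$. \citet{ueno2026} recently found that this guarantee is unusually cheap on an alphabet of size $k$. For fixed $1<\gamma<k$, the minimax risk from $n$ samples is exponentially small, with an exponent between $(\gamma-1)^2/(2\gamma k)$ and $-\log(1-\gamma/k)$. They left the exact dependence on $\gamma$ open. They also pointed out that the theory of \citet{kamath2015} for smooth $f$-divergences says nothing about this loss.

Their estimator adds a constant to each count, and their analysis uses the binomial law of the counts. It is therefore unclear whether the exponential rate comes from the loss or from the finite alphabet. The natural test is a mixture of $k$ known densities with unknown weights. There are then no counts, no point need be observed twice, and the density ratios may be unbounded. In this setting even the optimal Kullback--Leibler rate $k/n$ is recent \citep{compton2026}, and it yields only a polynomial bound for $E_\gamma$.

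We show that the exponential rate holds in every model of finite linear dimension, and that generality costs nothing in the exponent: the alphabet is the exact worst case, and essentially the only one. We then compute the exponent of each convex model. Finally, we place the hockey-stick divergence and the smooth $f$-divergences under one finite-sample formula, which is an upper bound for every model and a lower bound for the alphabet.

\section{Notation and background}

Integrals are taken with respect to a fixed $\sigma$-finite measure on an arbitrary sample space. A \emph{model of dimension $k\ge2$} is a set $\cP$ of probability densities whose linear span in $L^1$ has dimension $k$. We fix versions of the elements of a basis, and hence of all elements of the span. Examples are the simplex $\Delta_k$, the mixtures of $k$ linearly independent densities, and the densities in a space of splines or polynomials. We say that $\cP$ is of \emph{histogram type} if its span has a basis of densities with disjoint supports. Such a model is a subset of $\Delta_k$ in disguise, since the cell containing an observation is a sufficient statistic.

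For a continuous convex $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$, let $D_f(p\|q)=\int qf(p/q)$, with the usual limiting convention where $q=0$. Given i.i.d.\ samples $X^n=(X_1,\dots,X_n)$, the minimax risk is
\[
R^f(\cP,n)\coloneqq\inf_q\sup_{p\in\cP}\ \bbE_{X^n\sim p}\big[D_f(p\|q(X^n))\big],
\]
where $q(X^n)$ may be any density. The generator $f(t)=(t-\gamma)_+$ gives $E_\gamma(p\|q)=\int(p-\gamma q)_+$, and we then write $R^{E_\gamma}$. We also use $\TV=E_1$, the relative entropy $\KL$, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The letters $c,C$ denote positive universal constants that may change from line to line.

Three quantities appear in our results. For $1<\gamma<k$, put
\[
I_k(\gamma)\coloneqq\frac1k\log\frac1\gamma+\frac{k-1}{k}\log\frac{k-1}{k-\gamma},
\]
the relative entropy of $\mathrm{Bernoulli}(1/k)$ with respect to $\mathrm{Bernoulli}(\gamma/k)$. For $r\ge0$, define a local version of the sum of \citet{shtarkov1987},
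\[
S_\cP(r)\coloneqq\sup_\nu\int\sup\{p(x):p\in\cP,\ \KL(\nu\|p)\le r\}\,dx,
\]
where $\nu$ ranges over all densities and $\sup\emptyset=0$. For real $\kappa>0$, define
\begin{equation}\label{eq:Phi}
\Phi_f(\kappa,n)\coloneqq\inf_{0<\lambda\le1}\left\{f(1+\lambda)+\lambda f(0)+\sup_{-1\le z\le\kappa/\lambda}\frac{f(1+z)\,e^{-n\lambda z_+/\kappa}}{1+|z|+nz^2/\kappa}\right\}.
\end{equation}
This is nondecreasing in $\kappa$. The first two terms are the cost of adding smoothing mass $\lambda$. The third is the cost of the relative errors $z$ that remain afterwards.

Besides \citet{ueno2026}, two works are close to ours. \citet{kamath2015} obtained the asymptotic risk $(k-1)f''(1)/(2n)$ on a fixed alphabet, for smooth subexponential $f$ and distributions bounded away from the boundary of $\Delta_k$. \citet{compton2026} showed that mixtures of arbitrary densities admit the same Kullback--Leibler rates as $\Delta_k$, up to constants, in expectation and with high probability. Our results concern expected loss only.

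\section{Main contributions}

\subsection{Upper Bounds}

Our first theorem depends on the model only through its dimension.

\begin{theorem}\label{thm:upper}
Let $\cP$ be a model of dimension $k$ and let $n\ge1$. For $1<\gamma<k$,
\[
R^{E_\gamma}(\cP,n)\le\frac{\gamma(k-\gamma)}{e(\gamma-1)\,n}\,\exp\big(-nI_k(\gamma)\big).
\]
For $\gamma\ge k$, the risk is zero.
\end{theorem}

\begin{proof}[Proof sketch]
The change of density of \citet{lewis1978} gives a kernel with mean $1$, second moment at most $k$ and maximum at most $k$. On an alphabet it is $k\ind{x=y}$, which is extremal under these three constraints. We average a convex function of the kernel over the sample. Extremality bounds the total mass of the result, and a Chernoff bound shows that it rarely falls below $p$. See Section~\ref{sec:upper}.
\end{proof}

On $\Delta_k$ this construction is an add-constant rule. The next theorem treats general losses, including the range where the risk is polynomial.

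\begin{theorem}\label{thm:upper-f}
For every generator $f$ as above, every model $\cP$ of dimension $k$ and every $n\ge1$,
\[
R^f(\cP,n)\le C\,\Phi_f(Ck,n).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Half of the sample is used to adapt the change of density to $p$. The other half gives a projection estimator, which we raise by a multiple of its empirical second moment. The ratio $p/q$ then has an exponential upper tail. See Section~\ref{sec:upper-f}.
\end{proof}

For example, for $\gamma>1$ the choice $\lambda=\min\{\gamma-1,1\}$ in \eqref{eq:Phi} gives
\[
R^{E_\gamma}(\cP,n)\le C\min\Big\{1,\sqrt{k/n}\Big\}\exp\Big(-c\,\frac{n(\gamma-1)^2}{\gamma k}\Big).
\]

\subsection{Lower Bounds}

We now determine the exponent of each convex model, together with the extremal models in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:exponent}
Let $\cP$ be a model of dimension $k$ and let $1<\gamma<k$.
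\begin{enumerate}
\item[(a)] If $\cP$ is closed and convex, then, with $\inf\emptyset=\infty$,
\[
\lim_{n\to\infty}-\frac1n\log R^{E_\gamma}(\cP,n)=\inf\{r\ge0:S_\cP(r)>\gamma\}.
\]
\item[(b)] For $\cP=\Delta_k$ this limit equals $I_k(\gamma)$.
\item[(c)] If $\cP$ is not of histogram type, then $\liminf_n-\frac1n\log R^{E_\gamma}(\cP,n)>I_k(\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
No function of mass $\gamma$ dominates a set of densities whose envelope has larger mass. Some loss is therefore unavoidable when the sample fails to exclude any member of such a set. Covering the most likely densities first attains the resulting exponent. Part (c) follows from the equality cases in the proof of Theorem~\ref{thm:upper}. See Section~\ref{sec:exponent}.
\end{proof}

For the converse to Theorem~\ref{thm:upper-f}, we need a condition linking the two branches of $f$. For $A\ge1$, call $f$ \emph{$A$-regular} if
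\begin{equation}\label{eq:regular}
A^{-1}\min\{f(1+z),\,zf(0)\}\le f(1-z)\le Af(1+z),\qquad 0\le z\le1.
\end{equation}
Every $f$ that vanishes on $[0,1]$ is $1$-regular. This covers all hockey-stick divergences and their mixtures. Every $f$ symmetric about $1$ on $[0,2]$ is also $1$-regular. Every $f$ with $0<f''(1)<\infty$ is $A$-regular for some $A$. The growth of $f$ at infinity is unrestricted.

\begin{theorem}\label{thm:lower-f}
If $f$ is $A$-regular, then for all $k\ge2$ and $n\ge1$,
\[
R^f(\Delta_k,n)\ge\frac cA\,\Phi_f(k/2000,\,n).
\]
\end{theorem}

\begin{corollary}\label{cor}
There is a universal integer $C$ such that, for every $A$-regular $f$, every model $\cP$ of dimension $k$ and every $n\ge1$,
\[
R^f(\cP,n)\le CA\,R^f(\Delta_{Ck},n).
\]
\end{corollary}

\begin{proof}[Proof sketch]
We use a product prior under which light symbols occasionally receive extra mass. An estimator either inflates most light symbols and pays for smoothing, or it misses some of the increases. See Section~\ref{sec:lower-f}. The corollary follows from Theorems~\ref{thm:upper-f} and~\ref{thm:lower-f}, because $\Phi_f$ is monotone in $\kappa$.
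\end{proof}

\begin{remark}[Two-sided loss]
Flatness of $f$ near $1$ is not enough for an exponential rate. Let $f(t)=(|t-1|-\varepsilon)_+$ with $0<\varepsilon\le1/2$. Letting $\lambda\to0$ in \eqref{eq:Phi} gives an upper bound, and taking $z=-\min\{1,\max\{2\varepsilon,\sqrt{\kappa/n}\}\}$ gives a matching lower bound. Hence $R^f(\Delta_k,n)$ has order $\min\{1,\sqrt{k/n},\,k/(n\varepsilon)\}$, and so does the worst risk among models of dimension $k$.
\end{remark}

\begin{remark}[Discussion on tightness]
Corollary~\ref{cor} fails if $f(0)=\infty$ is allowed. For the loss $\KL(q\|p)$, the empirical distribution has risk at most $(k-1)/n$ on $\Delta_k$. Now consider the model of dimension $3$ on $\mathbb Z/N\mathbb Z$, $N\ge3$, given by $p_j(x)=(1-\cos(2\pi(x-j)/N))/N$. Every sample avoiding $j$ is possible under $p_j$, so an estimator with finite risk must be supported on the sample. Its loss is then at least $\log(N/(2n))$, which is unbounded in $N$. We do not claim that \eqref{eq:regular} is the weakest sufficient condition.
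\end{remark}

\section{Proofs}

Throughout, $V$ denotes the span of the differences $p-p'$ of elements of $\cP$. It has dimension $k-1$, and its elements integrate to zero.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

For $w_0=0$, the following lemma is the $L^1$ change of density of \citet{lewis1978}. We adapt the usual determinant proof to allow a lower bound $w_0$, which is needed in Section~\ref{sec:upper-f}.

\begin{lemma}\label{lem:lewis}
Let $w_0\ge0$ be integrable and let $B>0$. There exist an integrable $w\ge w_0$ and an $\bbR^{k-1}$-valued function $\phi$ such that the coordinates of $w\phi$ form a basis of $V$,
\[
\int\phi\phi^\top w=\mathrm{Id},\qquad\text{and}\qquad|\phi|^2\le B\ \text{ with equality where }w>w_0.
\]
Moreover $\int(w-w_0)\le(k-1)/B$, and there is a function $h$ with $\int h=1$ such that
\begin{equation}\label{eq:rep}
p=h+w\,\langle\phi,\bbE_p\phi(X)\rangle\qquad\text{for all }p\in\cP.
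\end{equation}
\end{lemma}

\begin{proof}
Let the coordinates of $v$ form a basis of $V$. For an invertible matrix $M$, set
\[
J(M)=\int\psi_x(|Mv(x)|)\,dx-\log|\det M|,\qquad\psi_x(t)=\int_0^t\frac{s\,ds}{\max\{w_0(x),s/\sqrt B\}}.
\]
We have $0\le\psi_x'\le\sqrt B$ and $\psi_x(t)\ge\sqrt B\,t-Bw_0(x)$. Also, $M\mapsto\int|Mv|$ is a norm. So $J$ is continuous with compact sublevel sets, and it has a minimizer $M$.

Put $w=\max\{w_0,|Mv|/\sqrt B\}$ and $\phi=Mv/w$, with $\phi=0$ where $w=0$. For any matrix $F$, differentiating $J((\mathrm{Id}+tF)M)$ at $t=0$ gives $\int\langle\phi,F\phi\rangle w=\operatorname{tr}F$. This proves the displayed properties. It follows that $B\int_{\{w>w_0\}}w\le\int|\phi|^2w=k-1$.

If $p-p'=w\langle\phi,a\rangle$, then $\bbE_p\phi-\bbE_{p'}\phi=a$. Hence the function $h$ defined by \eqref{eq:rep} does not depend on $p$. It has integral $1$ because $\int w\phi=0$.
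\end{proof}

Apply the lemma with $w_0=0$ and $B=k-1$, and call the weight $\mu$. It is a density, since $|\phi|^2=k-1$ on its support and $\int|\phi|^2\mu=k-1$. The kernel $K(x,y)=1+\langle\phi(x),\phi(y)\rangle$ satisfies, for every $y$,
\begin{equation}\label{eq:moments}
|K(x,y)|\le k,\qquad\int K(x,y)\mu(x)\,dx=1,\qquad\int K(x,y)^2\mu(x)\,dx\le k.
\end{equation}
With $h_0=h-\mu$, which has integral zero, \eqref{eq:rep} becomes
\begin{equation}\label{eq:rep2}
p(x)=h_0(x)+\mu(x)\,\bbE_pK(x,X).
\end{equation}
Thus $\bar p=\mu+h_0/k$ is a density, and for all $p,p'\in\cP$,
\begin{equation}\label{eq:envelope}
p\le k\bar p,\qquad|p-p'|\le k\mu\,\|p-p'\|_1.
\end{equation}
The constant estimator $\bar p$ settles the case $\gamma\ge k$.

Now let $1<\gamma<k$ and write $I=I_k(\gamma)$. For $t\le k$, define
\[
\theta=\frac{\gamma-1}{\gamma(k-\gamma)},\qquad\ell(t)=1+\theta(\gamma-t),\qquad g(t)=\gamma+\frac{I-\log\ell(t)}{\theta}.
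\]
Affine likelihood ratios such as $\ell$ are standard in inference on a bounded mean; see \citet{honda2010}. Our estimator is $q=u_+/\int u_+$, or any density if $u_+=0$, where
\[
u(x)=h_0(x)+\frac{\mu(x)}n\sum_{j=1}^ng\big(K(x,X_j)\big).
\]

\paragraph{Total mass.} We use quadratic interpolation as in \citet{hoeffding1963}. Since $\ell(k)=1/\gamma$ and $\ell(0)=(k-1)/(k-\gamma)$, we have $\frac1kg(k)+\frac{k-1}kg(0)=\gamma$. Let $\tilde g$ be the quadratic that is tangent to $g$ at $0$ and equals $g$ at $k$. Its leading coefficient is positive because $g''>0$. Since $g'''>0$, the interpolation remainder satisfies
\[
g(t)-\tilde g(t)=\tfrac16g'''(\xi_t)\,t^2(t-k)\le0\qquad(t\le k),
\]
with equality only for $t\in\{0,k\}$. The law $\frac1k\delta_k+\frac{k-1}k\delta_0$ has mean $1$ and second moment $k$. So \eqref{eq:moments} gives, for every $y$,
\begin{equation}\label{eq:mass}
\int g(K(x,y))\mu(x)\,dx\le\int\tilde g(K(x,y))\mu(x)\,dx\le\frac1k\tilde g(k)+\frac{k-1}k\tilde g(0)=\gamma.
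\end{equation}
Hence $\int u\le\gamma$. It follows that $\int(u_+-\gamma q)_+=(\int u_+-\gamma)_+\le\int u_-$, and therefore
\begin{equation}\label{eq:signed}
E_\gamma(p\|q)\le\int(p-u_+)_++\int u_-=\int(p-u)_+.
\end{equation}

\paragraph{Pointwise deficit.} Fix $x$ and put $m=\bbE_pK(x,X)$. Because $\ell$ is affine,
\[
\bbE_p\,e^{\theta(m-g(K(x,X)))}=e^{-I}\,e^{\theta(m-\gamma)}\big(1+\theta(\gamma-m)\big)\le e^{-I}.
\]
By \eqref{eq:rep2}, independence and the inequality $z_+\le e^{n\theta z}/(en\theta)$,
\[
\bbE\,(p(x)-u(x))_+\le\mu(x)\,\frac{e^{-nI}}{en\theta}.
\]
Integrating in $x$ and applying \eqref{eq:signed} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper-f}}\label{sec:upper-f}

We discard the set $\{\bar p=0\}$, on which all of $\cP$ vanishes. When Lemma~\ref{lem:lewis} is applied to a random $w_0$, we choose the minimizer measurably. As in \citet{compton2026}, we first localize in Hellinger distance. They use covering numbers for this step, while we iterate Lemma~\ref{lem:lewis}.

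\begin{lemma}\label{lem:pilot}
For every $n\ge0$, some estimator $q$ satisfies $\bbE H^2(p,q)\le Ck/(n+1)$ for all $p\in\cP$.
\end{lemma}

\begin{proof}
For a positive integrable $u$, let $\chi(u)=\int(p-u)^2/u=\int p^2/u+\int u-2$. Given $u$ and $N$ fresh samples, apply Lemma~\ref{lem:lewis} with $w_0=u$ and $B=N$, and set $a=k/N$. Then $\chi(w)\le\chi(u)+a$. By Cauchy--Schwarz and $\int|\phi|^4w\le kN$,
\[
\int|\phi|^2p\le k+\sqrt{kN\chi(w)}.
\]
Let $\bar\phi$ be the sample mean of $\phi$, and let $\hat p=h+w\langle\phi,\bar\phi\rangle$. By \eqref{eq:rep},
\[
\bbE\int\frac{(\hat p-p)^2}w=\bbE|\bar\phi-\bbE_p\phi|^2\le a+\sqrt{a\chi(w)}.
\]
The update $u'=\max\{\hat p,w/16\}$ satisfies, pointwise,
\[
\frac{(p-u')^2}{u'}\le\frac{16(p-\hat p)^2}{w}+\frac w{16}\ind{p<w/16}\le\frac{16(p-\hat p)^2}{w}+\frac{(p-w)^2}{8w}.
\]
Since $16\sqrt{a\chi}\le512a+\chi/8$, we obtain $\bbE\chi(u')\le529a+\chi(u)/4$.

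Start from $u_0=\bar p$, for which $\chi(u_0)\le k$, and use $N=2^j$ samples at step $j$. By induction, $\bbE\chi(u_j)\le1058\,k2^{-j}$. The last step that $n$ samples allow has $2^j>(n+2)/4$. Finally, $H^2(p,u/\!\int u)\le4H^2(p,u)\le4\chi(u)$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $U$ be a sum of independent centered variables, each at most $2/b$ in absolute value. If $0\le\zeta\le|U|$ and $\bbE e^{b\zeta/2}\le2$, then $\bbE\zeta^2e^{b\zeta/4}\le C\operatorname{Var}U$.

In particular, if $T$ is a sum of independent variables in $[0,2/b]$, then $\zeta=(T-2\bbE T)_+$ satisfies $\bbE\zeta^2e^{b\zeta/4}\le C\,\bbE T/b$.
\end{lemma}

\begin{proof}
Let $v=\operatorname{Var}U$. If $b^2v\ge1$, use $\zeta^2e^{b\zeta/4}\le Cb^{-2}e^{b\zeta/2}$. Otherwise use $\zeta^2e^{b\zeta/4}\le Cb^{-2}(\cosh(bU/2)-1)$ together with $\bbE e^{\pm bU/2}\le e^{b^2v/4}\le1+b^2v$. The latter follows from $e^t\le1+t+t^2$ on $[-1,1]$.

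For the second claim, $e^t\le1+2t$ on $[0,1]$ gives $\bbE e^{b(T-2\bbE T)/2}\le1$, and $\operatorname{Var}T\le2\bbE T/b$.
\end{proof}

The next lemma provides a substitute for adding $b$ to each count.

\begin{lemma}\label{lem:key}
There are universal constants $C_0\ge1\ge c_0>0$ with the following property. Let $1\le b\le n$, and put $s=bk/n$ and $\Psi(z)=z^2e^{c_0bz/(1+s)}$. Some estimator $q$ satisfies, for every $p\in\cP$:
\begin{enumerate}
\item[(i)] $p\le C_0k(1+1/s)\,q$;
\item[(ii)] $(q-p)_+\le e_1+e_2$, where $e_1,e_2\ge0$, $\bbE\int e_1^2/q\le C_0k/n$ and $\bbE\int e_2\le C_0s$;
\item[(iii)] $\bbE\int q\,\Psi\big((p/q-1-C_0s)_+\big)\le C_0k/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{First stage.} Reserve $N=\lceil n/2\rceil$ samples, labelled $X_1,\dots,X_N$. From the others, form $\lceil b\rceil$ disjoint groups of the largest possible equal size, which may be zero. Apply Lemma~\ref{lem:pilot} to each group. Let $\bar q$ be the average of the resulting densities $q_i$, and let $\bar H$ be the average of the $H^2(p,q_i)$. Then $\bbE\bar H\le Cs$, and $H^2(p,\bar q)\le\bar H$ by convexity.

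Apply Lemma~\ref{lem:lewis} with $w_0=\bar q+s\bar p$ and $B=N/b$. Note that $k/2\le Bs\le k$. With $W=\int w$, we have
\[
1\le W\le1+3s,\qquad H^2(p,w)\le2\bar H+6s.
\]
Put $\sigma^2=\int|\phi|^2p$. The inequality $p\le2w+2(\sqrt p-\sqrt w)^2$ gives
\begin{equation}\label{eq:sigma}
\sigma^2\le\min\{B,\ 2k+2BH^2(p,w)\},\qquad\text{and hence}\qquad(1+s)\,\bbE\sigma^2\le Ck.
\end{equation}
We write $\bbE_1$ for expectation conditional on the first stage.

\emph{Second stage.} Let $\bar\phi$ be the mean of $\phi$ over the reserved samples. Define
\[
\hat p=h+w\langle\phi,\bar\phi\rangle,\qquad t(x)=\frac1{NB}\sum_{j=1}^N\langle\phi(x),\phi(X_j)\rangle^2,\qquad u=\max\{\hat p+wt,\ w/2\}.
\]
Let $Z=\int u\ge1$. The estimator $q$ is $\max\{u/Z,\,w/(2W)\}$ divided by its integral. That integral lies between $1$ and $\min\{3/2,Z\}$, so
\begin{equation}\label{eq:q}
\frac w{3W}\le q\le u\le\big(1+3(Z-1)\big)q.
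\end{equation}
Since $w\ge s\bar p\ge sp/k$, this proves (i).

Write $\hat p-p=w\xi$, where $\xi=\langle\phi,\bar\phi-\bbE_p\phi\rangle$, and set
\[
Y=\int\xi^2w=|\bar\phi-\bbE_p\phi|^2,\qquad T=\int tw=\frac1{NB}\sum_j|\phi(X_j)|^2.
\]
Then $\bbE_1Y\le\sigma^2/N$ and $\bbE_1T=\sigma^2/B$. Also $\int(3w/4-p)_+\le CH^2(p,w)$. So (ii) follows from \eqref{eq:sigma} and \eqref{eq:q}, with $e_1=w|\xi|$ and $e_2=wt+(w/2-p)_+$.

\emph{Proof of (iii).} We have $u-\hat p\le wt+(w/2-\hat p)_+$. Since $(|\xi|-1/4)_+\le\xi^2$, we also have $(w/2-\hat p)_+\le(3w/4-p)_++w\xi^2$. Using \eqref{eq:sigma} to bound $\bbE_1T$, we get
\[
Z-1\le T+CH^2(p,w)+Y\le C(s+\zeta_1+\zeta_2+Y),
\]
where $\zeta_1=(\bar H-2\bbE\bar H)_+$ and $\zeta_2=(T-2\bbE_1T)_+$. With $G=(-\xi-t)_+$ we have $p\le u+wG$. Thus \eqref{eq:q} gives
\begin{equation}\label{eq:ratio}
p/q-1-Cs\le C\zeta_1+C\zeta_2+CY+wG/q.
\end{equation}
We bound the four terms on the right.

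Both $\bar H$ and, conditionally, $T$ are sums of independent variables in $[0,2/b]$, and both have unconditional mean at most $Cs$. Lemma~\ref{lem:moment} gives $\bbE\zeta_i^2e^{b\zeta_i/4}\le Cs/b=Ck/n$ for $i=1,2$.

Conditionally, $\sqrt Y$ has mean at most $b^{-1/2}$, and changing one sample changes it by at most $2\sqrt B/N$. By the bounded differences inequality, it exceeds $b^{-1/2}+z$ with probability at most $e^{-bz^2/2}$. Hence $\bbE_1Y^2e^{bY/16}\le C$. Expanding the fourth moment gives $\bbE_1Y^2\le3\sigma^4/N^2+4B\sigma^2/N^3$. By Cauchy--Schwarz and $B\le N$,
\[
\bbE Y^2e^{bY/32}\le C\,\bbE(\sigma^2+1)/N\le Ck/n.
\]

For the last term, fix $x$ and put $\tau_j=\langle\phi(x),\phi(X_j)\rangle/B\in[-1,1]$. Then
\[
b\,(-\xi(x)-t(x))=\sum_j(\bbE_1\tau_j-\tau_j-\tau_j^2).
\]
The inequality $e^{-(\tau+\tau^2)/2}\le1-\tau/2$ on $[-1,1]$ shows that $\bbE_1e^{b(-\xi(x)-t(x))/2}\le1$. So Lemma~\ref{lem:moment} applies with $U=\xi(x)$ and $\zeta=G(x)$. After integration against $w$, it gives
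\[
\bbE_1\int wG^2e^{bG/4}\le C\,\bbE_1Y\le C\sigma^2/N.
\]
Since $w/q\le9(1+s)$, for small $c_0$ we have $q\Psi(4wG/q)\le C(1+s)wG^2e^{bG/4}$. By \eqref{eq:sigma}, its expected integral is at most $Ck/n$.

Now apply $\Psi(z_1+\dots+z_4)\le\sum_i\Psi(4z_i)$ to \eqref{eq:ratio}. This proves (iii) for $c_0$ small and $C_0$ large.
\end{proof}

We can now prove the theorem. Let $\kappa=6C_0^2k/c_0$ and $\rho=n/\kappa$. Fix $\lambda\in(0,1]$, and let $M$ be the corresponding supremum in \eqref{eq:Phi}. Apply Lemma~\ref{lem:key} with
\[
s=\max\{\lambda/(2C_0),\,k/n\},\qquad b=sn/k\in[1,n],
\]
and put $z=p/q-1$. Since $s/(1+s)\ge\lambda/(3C_0)$, part (i) and the choice of $\kappa$ give
\[
z\le\kappa/\lambda,\qquad c_0b/(1+s)\ge2\rho\lambda,\qquad2C_0s\le\max\{\lambda,1/\rho\}.
\]
Let $z_0=\max\{\rho^{-1/2},\rho^{-1}\}$. We split $\bbE\int qf(1+z)$ into four regions.
\begin{itemize}
\item The region $0\le z\le\lambda$ contributes at most $f(1+\lambda)$.
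\item If $\lambda<z\le z_0$, then $\rho z^2\le1+z$, so $f(1+z)\le2M(1+z)$. Since $q(1+z)=p$, this region contributes at most $2M$.
\item If $z>\max\{\lambda,z_0\}$, then $z-C_0s\ge z/2$ and
\[
f(1+z)\le3M\rho z^2e^{\rho\lambda z}\le12M\rho\,\Psi(z-C_0s).
\]
By (iii), this region contributes at most $CM$.
\item Let $z<0$, and note that $f(0)\le M(2+\rho)$. If $k>n$, the contribution is at most $f(0)\le3M$. Suppose $k\le n$. Where $|z|\le2e_2/q$, convexity gives $f(1+z)\le2f(0)e_2/q$. Elsewhere $|z|\le2e_1/q$, so $f(1+z)\le M(2+4\rho e_1^2/q^2)$. By (ii), the contribution is at most $C(sf(0)+M)\le C(\lambda f(0)+M)$.
\end{itemize}
Summing and taking the infimum over $\lambda$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:exponent}}\label{sec:exponent}

Write $R_n=R^{E_\gamma}(\cP,n)$. The closure $\overline\cP$ is compact in $L^1$, and \eqref{eq:rep2} and \eqref{eq:envelope} extend to it. We use the Donsker--Varadhan formula: $\KL(\nu\|p)$ is the supremum of $\bbE_\nu F-\log\bbE_pe^F$ over bounded $F$, and a given $F$ attains it exactly when $\nu\propto e^Fp$.

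The next lemma contains the achievability argument. Its Chernoff step is the one used for excluding one of finitely many hypotheses; see \citet{mishra2024}.

\begin{lemma}\label{lem:witness}
If $\liminf_n-\frac1n\log R_n\le r<\infty$, then there are a density $\nu$ and a compact set $\cQ\subset\overline\cP$ such that $\KL(\nu\|p)\le r$ for all $p\in\cQ$ and $\int\sup_{p\in\cQ}p\ge\gamma$.
\end{lemma}

\begin{proof}
Let $0<\varepsilon\le\min\{1,\gamma-1\}$. Take a finite $(\varepsilon/k)$-net $\{p_j\}$ of $\cP$ in $L^1$, and put $U_j=p_j+\varepsilon\mu$. By \eqref{eq:envelope}, every $p\in\cP$ lies below some $U_j$. Also, the $U_j$ have a common support, on which their ratios are bounded. Call an index set $J$ \emph{heavy} if $\int\max_{j\in J}U_j>\gamma$.

Order the indices by decreasing $\prod_iU_j(X_i)$. Take the longest initial segment that is not heavy, and let $q$ be the normalized maximum of its functions. If $p\le U_j$ and $j$ is in this segment, the loss is zero. Otherwise the initial segment ending at $j$ is heavy, and $j$ has the smallest product in it. Since the loss is at most $1$,
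\[
R_n\le\sum_{J\text{ heavy}}\int\min_{j\in J}U_j^{\otimes n}\le\sum_{J\text{ heavy}}Z_J^n,\qquad Z_J=\min_\alpha\int\prod_{j\in J}U_j^{\alpha_j},
\]
where $\alpha$ ranges over probability vectors on $J$. Hence some heavy $J$ has $-\log Z_J\le r$.

Let $U=\prod_jU_j^{\alpha_j}$ at the minimizer, and let $\nu_\varepsilon=U/Z_J$. The first-order condition is $\int U\log(U_j/U)\ge0$ for all $j\in J$. With $\cQ_\varepsilon=\{p_j:j\in J\}$, we obtain
\[
\int\nu_\varepsilon\log\frac{\nu_\varepsilon}{p+\varepsilon\mu}\le r\quad(p\in\cQ_\varepsilon),\qquad\int\max_{p\in\cQ_\varepsilon}p>\gamma-\varepsilon.
\]
In particular, the $\nu_\varepsilon$ have bounded entropy relative to the finite measure $k\bar p+\mu$, so their densities with respect to it are uniformly integrable. Along a sequence $\varepsilon\to0$, they converge weakly in $L^1$ to a density $\nu$, and $\cQ_\varepsilon$ converges in Hausdorff distance to a compact $\cQ\subset\overline\cP$. By \eqref{eq:envelope}, $\int\sup_{\cQ}p\ge\gamma$. For bounded $F$ and $p\in\cQ_\varepsilon$, we have $\int F\nu_\varepsilon-\log\int e^F(p+\varepsilon\mu)\le r$. Passing to the limit gives $\KL(\nu\|p)\le r$ on $\cQ$.
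\end{proof}

\paragraph{Part (a).} Let $r^*=\inf\{r:S_\cP(r)>\gamma\}$. Suppose $S_\cP(r)>\gamma$. By separability and monotone convergence, there are a density $\nu$ and $p_1,\dots,p_m\in\cP$ with $\KL(\nu\|p_j)\le r$ and $\eta=\int\max_jp_j-\gamma>0$. Every density $q$ satisfies $\sum_jE_\gamma(p_j\|q)\ge\eta$, so
\[
R_n\ge\frac\eta m\int\min_jp_j^{\otimes n}.
\]
By the law of large numbers, for each $\varepsilon>0$ the event $\min_jp_j^{\otimes n}\ge e^{-n(r+\varepsilon)}\nu^{\otimes n}$ has $\nu^{\otimes n}$-probability tending to one. Hence $\limsup_n-\frac1n\log R_n\le r^*$.

Conversely, suppose that $\liminf_n-\frac1n\log R_n\le r<r^*$. By Lemma~\ref{lem:witness}, $S_\cP=\gamma$ on $[r,r^*)$. The function $S_\cP$ is nondecreasing, and it is concave because $\cP$ is convex and $\KL$ is jointly convex. So $S_\cP\le\gamma$ everywhere. Any two densities in the relative interior of $\cP$ have bounded ratio, and hence finite relative entropy. Taking $\nu$ in the relative interior and letting the radius grow gives $\int\sup_\cP p\le\gamma$. The normalized envelope then has zero risk, a contradiction.

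\paragraph{Part (b).} Let $\gamma<\gamma'<k$ and let $\nu$ be uniform. Let $p_j$ put mass $\gamma'/k$ on $j$ and spread the rest uniformly. These distributions show that $S_{\Delta_k}(I_k(\gamma'))\ge\gamma'$. Letting $\gamma'\downarrow\gamma$ gives $r^*\le I_k(\gamma)$. Theorem~\ref{thm:upper} gives the reverse inequality.

\paragraph{Part (c).} Suppose that the lower limit is at most $I=I_k(\gamma)$, and take $\nu$ and $\cQ$ from Lemma~\ref{lem:witness}. We use the notation of Section~\ref{sec:upper}. For $p\in\cQ$ and $m=\bbE_pK(x,X)$,
\begin{equation}\label{eq:DV}
\bbE_\nu\log\ell(K(x,X))\le\KL(\nu\|p)+\log\ell(m)\le I+\theta(\gamma-m).
\end{equation}
This rearranges to $m\le\bbE_\nu g(K(x,X))$. By \eqref{eq:rep2} and \eqref{eq:mass},
\[
\gamma\le\int\sup_{p\in\cQ}p\le\bbE_\nu\int g(K(x,X))\mu(x)\,dx\le\gamma.
\]
So equality holds throughout. For $\mu$-almost every $x$, this has two consequences. First, equality in \eqref{eq:mass} and Fubini's theorem give $K(x,\cdot)\in\{0,k\}$ $\nu$-almost surely. Second, by compactness some $p_x\in\cQ$ attains equality in \eqref{eq:DV}. This forces $m=\gamma$ and $\nu=\ell(K(x,\cdot))\,p_x$.

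Let $A_x=\{y:K(x,y)=k\}=\{y:\phi(y)=\phi(x)\}$. It follows that $p_x(A_x)=\gamma/k$ and $\nu(A_x)=1/k$. Two such sets are equal or disjoint, so there are at most $k$ of them. There are at least $k$, because $(1,\phi)$ has identity second-moment matrix in $\bbR^k$ under $\mu$. Call them $A_1,\dots,A_k$. Together they carry all the mass of $\nu$.

The element of $\cQ$ associated with $A_i$ equals $\gamma\nu$ on $A_i$ and $\frac{k-\gamma}{k-1}\nu$ elsewhere. These $k$ densities are linearly independent because $\gamma\ne1$. So they span both the span of $\cP$ and the span of $\nu\mathbf 1_{A_1},\dots,\nu\mathbf 1_{A_k}$. Thus $\cP$ is of histogram type.\qed

\subsection{Proof of Theorem~\ref{thm:lower-f}}\label{sec:lower-f}

Put $\kappa=k/2000$ and $\rho=n/\kappa$. Fix $\delta>R^f(\Delta_k,n)$ and an estimator $q$ with maximal risk at most $\delta$. Note that the term $q_if(p_i/q_i)$ is nonnegative, convex in $q_i$ and zero at $q_i=p_i$. It therefore does not decrease as $q_i$ moves away from $p_i$. The following lemma uses a product prior in the manner of \citet{assouad1983}.

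\begin{lemma}\label{lem:dichotomy}
Let $0<t\le z$ and $tz\le\kappa$. Put $y=16z/(1+16z)$ if $z\le1/2$, and $y=1$ otherwise. At least one of the following holds:
\begin{enumerate}
\item[(I)] $f(1+z)\,e^{-\rho tz}\le C\delta\,(z/t+z)$;
\item[(II)] $t<1$, $f(1+t)\le\delta$ and $(t/y)f(1-y)\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil10t(1+z)\rceil$. Since $t\le\sqrt\kappa$ and $10\sqrt\kappa+10\kappa\le k-1$, we have $L+1\le k$. Form $m=\lfloor k/(L+1)\rfloor$ blocks, each with $L$ light symbols and one heavy symbol. Then $mL\ge k/4$. Each block receives mass $1/m$, and leftover symbols receive none.

Let $a=t/(4z)$ if $z\le1/2$, and $a=0$ otherwise. Put $\tau=(a+4t)/L$. Then
\[
a\le\frac14,\qquad y=\frac{4t}{L\tau},\qquad L\tau\ge\frac{t(1+z)}{4z},\qquad\frac1\tau\le\frac{4z}t+40z.
\]
A block of type $0$ has conditional law $\pi_0$, which gives $a/L$ to each light symbol and $1-a$ to the heavy one. For $1\le j\le L$, the law $\pi_j$ raises light symbol $j$ to $(1+z)\tau$ at the expense of the heavy symbol. The mass moved is $d\le5t(1+z)/L\le1/2$. Hence
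\[
\chi^2(\pi_0\|\pi_j)\le\frac{d^2}{(1+z)\tau}+4d^2\le\frac{5d^2}{(1+z)\tau}\le\frac{500\,tz}L.
\]
If $P$ and $P'$ differ only in one block, of type $0$ in $P$ and type $j$ in $P'$, it follows that
\begin{equation}\label{eq:chi}
1+\chi^2(P^{\otimes n}\|P'^{\otimes n})\le\exp\Big(\frac{500\,ntz}{mL}\Big)\le e^{\rho tz}.
\end{equation}

Draw the types independently, with probability $1/2$ for type $0$ and $1/(2L)$ for each other type. Let $q_{ij}$ be the estimate for light symbol $j$ of block $i$. Let $\alpha_{ij}$ be the probability that $q_{ij}\le\tau/m$, given that block $i$ has type $0$. Let $\bar\alpha$ be the average of the $\alpha_{ij}$.

Suppose $\bar\alpha\ge1/2$. By \eqref{eq:chi} and Cauchy--Schwarz, the event $q_{ij}\le\tau/m$ has probability at least $\alpha_{ij}^2e^{-\rho tz}$ given that block $i$ has type $j$. The symbol then contributes at least $(\tau/m)f(1+z)$ to the loss. Summing over $i,j$ gives $\delta\ge\frac18\tau f(1+z)e^{-\rho tz}$, which implies (I).

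Suppose $\bar\alpha<1/2$. The expected number of pairs $(i,j)$ with block $i$ of type $0$ and $q_{ij}>\tau/m$ then exceeds $mL/4$. Each such pair contributes at least $(\tau/m)f(1-y)$ to $D_f(p\|q)$, and at least $4t/(mL)$ to $\TV(p,q)=\sum(q-p)_+$. Thus $\delta\ge(t/y)f(1-y)$ and $1\ge\bbE\TV>t$. Jensen's inequality gives $D_f\ge f(1+\TV)$, and then $\delta\ge f(1+\bbE\TV)\ge f(1+t)$. This is (II).
\end{proof}

Let $\lambda$ be the largest number in $(0,1]$ with $f(1+\lambda)+\lambda f(0)\le3A\delta$. It remains to bound each term of the supremum in \eqref{eq:Phi} by $CA\delta$. This is immediate for $0\le z\le\lambda$. In the other cases we use that $z\le y\le16z$ when $0<z\le1$.

For $\lambda<z\le\kappa/\lambda$, take $t=\min\{z,\max\{\lambda,1/(\rho z)\}\}$. Then
\[
\lambda\le t\le z,\qquad tz\le\kappa,\qquad\rho tz\le\rho\lambda z+1,\qquad z/t\le1+\rho z^2.
\]
If (I) holds, it gives the required bound. If (II) holds, then $\lambda<1$, so $f(1+\lambda)+\lambda f(0)=3A\delta$. As $f(1+\lambda)\le\delta$, we get $tf(0)>A\delta$. Therefore $f(1-y)\le y\delta/t<yf(0)/A$. This excludes $y=1$, so $z\le1/2$. By \eqref{eq:regular}, it also forces $f(1+y)\le Af(1-y)$. Hence
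\[
f(1+z)\le f(1+y)\le A\delta\,y/t\le16A\delta(1+\rho z^2).
\]

For the negative part of the supremum, let $0<z\le1$ and take $t=\min\{z,1/(\rho z)\}$. Then $tz\le1/\rho\le\kappa$ and $z/t\le1+\rho z^2$. Under (I), $f(1-z)\le Af(1+z)\le CA\delta(1+z+\rho z^2)$. Under (II), $f(1-z)\le f(1-y)\le16\delta(1+\rho z^2)$.

Thus $\Phi_f(\kappa,n)\le CA\delta$. Letting $\delta\downarrow R^f(\Delta_k,n)$ completes the proof.\qed

\end{document}
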